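\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\dist}{\mathrm{dist}}
\allowdisplaybreaks

\begin{document}

\title{Near-Minimax One-Bit Model Aggregation under Pure Differential Privacy for Arbitrary Low-Sensitivity Local Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-bit stochastic quantization can give federated learning pure $(\epsilon,0)$-differential privacy with a mean squared aggregation error of $\mathcal{O}(1/M)$, where $M$ is the number of clients.
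This paper determines the best coefficient of $1/M$, up to logarithmic factors, for one aggregation round with honest clients.
Local training may be any rule that maps $D$ records from a finite set to an update in $\Rb^d$ with $l_2$-norm at most $R$ and $l_2$-sensitivity at most $\Delta$. We assume $\epsilon\le1$ and $1\le\rho=R/\Delta\le D$.
Write the privacy part of the error as $\kappa\, d\Delta^2/(M\epsilon^2)$.
Among protocols that see only the model updates, the optimal $\kappa$ is of order $\min\{d,\rho^2\}$. For $d\ge\rho^2$, they therefore pay as much to protect one record as to protect a whole client.
We then give an unbiased scheme with one bit per parameter that also uses the training rule. For every rule it attains $\kappa=\min\{d,\rho^{2/3}+\sqrt{\epsilon}\rho\}$ up to logarithmic factors.
Finally, we construct rules for which no protocol improves on this by more than a logarithmic factor, even with unlimited communication and interaction.
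The results are information-theoretic: the scheme is not computationally efficient, and the hard rules are artificial and use very long records.
\end{abstract}

\begin{IEEEkeywords}
Differential privacy, federated learning, Lipschitz extension, minimax lower bound, model aggregation, one-bit transmission
\end{IEEEkeywords}

\section{Introduction}

In federated learning (FL), each client trains on its own records and a server averages the resulting model updates \cite{McMahan2017}. The uploads should be short, and they should reveal little about any one record. Randomized quantization can serve both purposes.

Lan, Xiao and Zhang \cite{Lan2025} developed this idea in PRoBit+. Their clients send one random bit per parameter. The bits satisfy \textbf{pure differential privacy} (DP), and the mean squared error of the aggregate decays as $1/M$ with the number of clients. The privacy proof needs only a bound on the range of an update and a bound on its sensitivity to one record. It therefore applies to any local training procedure for which these bounds hold.

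The number of clients needed for a given accuracy is set by the \textbf{coefficient of $1/M$}. PRoBit+ is calibrated to the $l_1$-sensitivity, whereas stability bounds for regularized training and for gradient descent control the $l_2$-sensitivity $\Delta$ \cite{Bousquet2002,Hardt2016}. Converting between the two makes the coefficient at least $d^2\Delta^2/\epsilon^2$ in dimension $d$. The Gaussian mechanism achieves $\mathcal{O}(d\Delta^2\ln(1/\delta)/\epsilon^2)$, but it offers only $(\epsilon,\delta)$-DP. We ask how much of the extra factor $d$ is forced by pure DP when \textbf{local training is arbitrary}.

We call the factor that multiplies $d\Delta^2/(M\epsilon^2)$ the \emph{price} of pure DP. Let updates have norm at most $R$, let each client hold $D$ records, and put $\rho=R/\Delta$. For one round with honest clients, $\epsilon\le1$ and $1\le\rho\le D$, our contributions are as follows.
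\begin{itemize}
\item We give a non-interactive, unbiased, $(\epsilon,0)$-DP scheme that sends one bit per parameter. For every training rule on a finite record set, its price is at most
\begin{equation}
\kappa^\star\triangleq\min\left\{d,\ \rho^{2/3}+\sqrt{\epsilon}\,\rho\right\}\label{kappa}
\end{equation}
up to logarithmic factors (Theorem~\ref{thm-upper}). The scheme evaluates the rule on datasets other than the client's own, and it is not computationally efficient.
\item We show that this cannot be matched by compressing the update alone. For protocols that see only the updates, as PRoBit+ does, the optimal price is $\min\{d,\rho^2\}$ up to absolute constants (Theorem~\ref{thm-update}).
\item We prove that $\kappa^\star$ is optimal up to logarithmic factors in the worst case over training rules (Theorem~\ref{thm-lower}). The converse covers interactive protocols with unlimited communication that know the rule and read the raw records. Its hard rules use a very large record set.
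\end{itemize}
In particular, when $\epsilon\le\rho^{-2/3}$ and $d\ge\rho^{2/3}$, the optimal protocol behaves, up to logarithms, like a Gaussian mechanism with sensitivity $R^{1/3}\Delta^{2/3}$.

Section~\ref{related} reviews earlier work and Section~\ref{model} states the model. Section~\ref{scheme} describes the scheme, Section~\ref{analysis} proves the three theorems, and Section~\ref{conclusion} concludes. The appendices prove the lemmas used in the converses.

\section{Related Work}\label{related}

\textbf{Private Compression}

Two known mechanisms give pure DP for an arbitrary rule. The $K$-norm mechanism \cite{Hardt2010} adds noise with density proportional to $e^{-\epsilon\|\bm z\|/\Delta}$ and has price of order $d$. A local randomizer \cite{Duchi2018,Asi2022} hides the entire update and has price of order $\rho^2$; with public randomness it needs very few bits \cite{Chen2020}. To our knowledge, the smaller of these two prices was the best bound available for arbitrary rules and record sets. Compressors with a distance-dependent privacy guarantee were designed numerically in \cite{Chaudhuri2022}.

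Theorem~\ref{thm-update} shows that the better of the two mechanisms is order-optimal among those that see only the update. Our scheme uses the randomizer of \cite{Duchi2018} to cancel a small bias. It quantizes by taking signs after a random rotation, as in \cite{Vargaftik2021}.

\textbf{Record-Level Privacy in FL}

Near-optimal rates without a trusted server are known for convex learning under approximate DP \cite{Lowy2023} and for $M$-estimation under Gaussian DP \cite{Auddy2026}. Pure DP loses nothing in rate for adaptive federated density estimation \cite{Cai2025}. It is also essentially as powerful as approximate DP for non-interactive protocols with one record per client \cite{Bun2018}. With a trusted server, De \cite{De2012} used error-correcting codes to show that general low-sensitivity queries can need more noise than counting queries.

We study general low-sensitivity functions without a trusted server, where noise averages out across clients but bias does not. Our converses use the van Trees inequality \cite{Gill1995}, following \cite{Barnes2020,Auddy2026}. The hard rule combines an expander code \cite{Sipser1996} with the monotonicity of submodular minimizers \cite{Topkis1978}.

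\textbf{Lipschitz Extensions}

Extending a function from well-behaved datasets to all datasets is a standard privacy technique \cite{Kasiviswanathan2013,Raskhodnikova2016,Borgs2018}. So is deciding whether a dataset is well behaved by deleting records from it \cite{Raskhodnikova2016,Cummings2020,Ghazi2023}. A different route from approximate to pure DP is randomized post-processing \cite{Lin2025}.

We apply extension and deletion to the log-likelihood of the Gaussian mechanism, separately for each output. The exponent $2/3$ comes from balancing the number of deletions against the range of the update.

\section{System Model}\label{model}

Norms are Euclidean and $[D]=\{1,\dots,D\}$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\subsection{Local Updates}

A dataset is a list $S\in\Z^D$ of records from a finite set $\Z$ of any size. Let $d_H$ be the Hamming distance between datasets. We fix the current global model, so local training is a function of $S$.

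\begin{definition}
An $(R,\Delta)$-rule is a map $\bm a:\Z^D\to\Rb^d$ such that $\|\bm a(S)\|\le R$ and $\|\bm a(S)-\bm a(S')\|\le\Delta\,d_H(S,S')$ for all $S,S'$.
\end{definition}

\begin{assumption}\label{assump}
The parameters satisfy $0<\epsilon\le1$ and $1\le\rho\le D$, where $\rho=R/\Delta$.
\end{assumption}

Assumption~\ref{assump} is in force throughout. The condition $\rho\le D$ is natural, since all values of a rule lie within $D\Delta$ of any one of them.

Client $m$ holds $S^m$ and has the update $\bm\delta^m=\bm a(S^m)$. The datasets $S^1,\dots,S^M$ are drawn independently from an unknown law $\mathcal P$ on $\Z^D$. This law is unrestricted, so clients may differ greatly and the records within a client may be dependent. As in \cite{Lan2025}, the server estimates the mean update $\bm\theta=\E[\bm\delta^m]$.

\subsection{Private Protocols}

A protocol may use public randomness and any finite number of messages. Each client message depends on the sender's dataset, its private randomness, and everything public so far. The server computes $\hat{\bm\theta}$ from the transcript $\tau$, which includes the public randomness. Grouping the messages by sender shows that $\tau$ has a density of the form
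\begin{equation}
p(\tau\mid S^1,\dots,S^M)=\prod_{m=1}^M q_m(\tau,S^m)\label{product}
\end{equation}
with respect to a measure that does not depend on the data.

The protocol is $(\epsilon,0)$-DP if replacing one record of one client changes the probability of any set of transcripts by a factor of at most $e^\epsilon$ \cite{Dwork2014}. After a null set of transcripts is discarded, the factors in \eqref{product} are then positive and satisfy
\begin{equation}
|\ln q_m(\tau,S)-\ln q_m(\tau,S')|\le\epsilon\,d_H(S,S').\label{loglip}
\end{equation}

\begin{definition}
A private protocol is \emph{update-only} if it does not depend on the rule, its inputs are the updates $\bm\delta^m$ alone, and the probability of any set of transcripts changes by a factor of at most $e^\epsilon$ whenever one update moves by at most $\Delta$ within the ball of radius $R$.
\end{definition}

PRoBit+, with a fixed quantization parameter calibrated to $l_1$-sensitivity $\sqrt d\Delta$, is update-only.

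\subsection{Aggregation Error}

The risk of a protocol for a rule is $\sup_{\mathcal P}\E\|\hat{\bm\theta}-\bm\theta\|^2$. We study two quantities:
\begin{itemize}
\item $\mathcal E^\star$ is the supremum, over all $\Z$ and all $(R,\Delta)$-rules, of the least risk of an $(\epsilon,0)$-DP protocol designed for that rule.
\item $\mathcal E^{\rm upd}$ is the least worst-case risk, over the same rules, of an update-only protocol.
\end{itemize}
All bounds are expressed through
\[
\Phi(\kappa)\triangleq\min\left\{R^2,\ \frac1M\left(R^2+\kappa\,\frac{d\Delta^2}{\epsilon^2}\right)\right\}.
\]
The value $R^2$ is achieved by $\hat{\bm\theta}=\bm0$, the term $R^2/M$ is the sampling error, and $\kappa$ is the price.

\section{Aggregation Scheme with a Repaired Likelihood}\label{scheme}

A client first draws a private noisy copy of its update, then cancels the bias of that copy, and finally compresses the result to bits. Put $\Lambda=1+\ln(dD/\epsilon)$, and let $A\ge1024$ be a sufficiently large absolute constant.

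\subsection{Likelihood Repair}

Suppose first that $\kappa^\star<d$, and set
\[
k=\lceil\kappa^\star\rceil,\qquad B=\frac{\epsilon k}{8},\qquad \sigma^2=\frac{A\Lambda k\Delta^2}{\epsilon^2}.
\]
Let $\gamma$ be the standard Gaussian density on $\Rb^d$ and let $X_{\bm g}(S)=\langle\bm g,\bm a(S)\rangle/\sigma$. If $\bm g$ has density proportional to $\gamma(\bm g)e^{X_{\bm g}(S)}$, then $\sigma\bm g\sim\mathcal N(\bm a(S),\sigma^2\bm I)$. This fails to be pure DP because $X_{\bm g}$ has large sensitivity for some $\bm g$. We replace it by a function whose sensitivity is small for every $\bm g$.

Fix a default record. For $T\subseteq[D]$, let $S_T$ be $S$ with the records in $T$ replaced by the default. Call $S$ \emph{good for $\bm g$} if
\begin{equation}
|X_{\bm g}(S)|\le B\quad\text{and}\quad|X_{\bm g}(S)-X_{\bm g}(S_T)|\le\frac{\epsilon|T|}{8}\ \text{ whenever }|T|\le k.\label{good}
\end{equation}
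Define the truncated McShane extension
\[
f_{\bm g}(S)=\min\left\{B,\ \min_{S'\text{ good for }\bm g}\left[X_{\bm g}(S')+\frac\epsilon4\,d_H(S,S')\right]\right\},
\]
where an empty minimum is $+\infty$. The client draws $\bm g$ with density proportional to $\gamma(\bm g)e^{f_{\bm g}(S)}$ and sets $\bm y=\sigma\bm g$. We put $b_1=R+\sigma(\sqrt d+\sqrt{A\Lambda})$.

If $\kappa^\star=d$, the client instead sets $\bm y=\bm a(S)+\bm z$, where $\bm z$ has density proportional to $e^{-\epsilon\|\bm z\|/(2\Delta)}$. We then put $b_1=R+4(d+A\Lambda)\Delta/\epsilon$.

In both cases the client keeps $\bm v_1=\bm y\,\mathbb I\{\|\bm y\|\le b_1\}$.

\subsection{Bias Correction}

The bias $\bm e(S)=\bm a(S)-\E[\bm v_1\mid S]$ is known to the client, and we will show that $\|\bm e(S)\|\le\Delta$. Let $\bm u$ be uniform on the unit sphere. Put $\mu_d=\E|u_1|\ge\sqrt{2/(\pi d)}$, so that
\begin{equation}
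\E[\bm u\,\mathrm{sign}\langle\bm u,\bm x\rangle]=\mu_d\,\bm x/\|\bm x\|\qquad(\bm x\ne\bm0).\label{sphere}
\end{equation}
The client draws $\bm u$, then draws $\zeta\in\{\pm1\}$ with mean $\tanh(\epsilon/4)\,\mathrm{sign}\langle\bm u,\bm e(S)\rangle\,\|\bm e(S)\|/\Delta$, and sets
\begin{equation}
\bm v=\bm v_1+\frac{\Delta\,\zeta\,\bm u}{\mu_d\tanh(\epsilon/4)}.\label{corrected}
\end{equation}
Thus $\|\bm v\|\le b\triangleq b_1+\Delta/(\mu_d\tanh(\epsilon/4))$.

\subsection{Bit Compressor and Aggregation}

Each client has an independent, public, uniformly random orthogonal matrix $\bm O^m$. It draws $\xi^m\in\{\pm1\}$ with mean $\|\bm v^m\|/b$. The upload and the aggregate are
\begin{equation}
\bm c^m=\xi^m\,\mathrm{sign}(\bm O^m\bm v^m)\in\{\pm1\}^d,\qquad
\hat{\bm\theta}=\frac{b}{Md\mu_d}\sum_{m=1}^M(\bm O^m)^\top\bm c^m,\label{aggregate}
\end{equation}
with $\mathrm{sign}(0)=1$. Algorithm~\ref{algo} collects the steps.

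\begin{algorithm}[t]
\caption{One round of aggregation with a repaired likelihood}\label{algo}
\KwIn{An $(R,\Delta)$-rule $\bm a$, privacy level $\epsilon$, public rotations $\bm O^m$;}
\KwOut{Aggregated update $\hat{\bm\theta}$;}
\textbf{Client $m$:}

Draw the private copy $\bm y$ from $S^m$ and truncate it to $\bm v_1$\;
Cancel the bias by \eqref{corrected} to obtain $\bm v^m$\;
Upload the $d$ bits $\bm c^m$ in \eqref{aggregate}\;
\textbf{Server:}

Return $\hat{\bm\theta}$ in \eqref{aggregate}\;
\end{algorithm}

\section{Theoretical Analysis}\label{analysis}

We first analyze the scheme and then prove the two converses. We use the following standard facts \cite{Boucheron2013}. A variable $F$ is sub-Gaussian with variance proxy $v$ if $\ln\E e^{\lambda(F-\E F)}\le\lambda^2v/2$ for all $\lambda$. A $1$-Lipschitz function of a standard Gaussian vector has proxy $1$. A function of independent inputs that changes by at most $c_j$ with input $j$ has proxy $\sum_jc_j^2/4$. If $F$ has proxy $v$ under $P$, then every law $Q$ satisfies
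\begin{equation}
\E_QF-\E_PF\le\sqrt{2v\,\KL(Q\|P)}.\label{transport}
\end{equation}

\subsection{Privacy and Accuracy of the Scheme}

\begin{theorem}\label{thm-upper}
Under Assumption~\ref{assump}, Algorithm~\ref{algo} has the following properties for every $(R,\Delta)$-rule.
\begin{enumerate}
\item It is $(\epsilon,0)$-DP.
\item It is unbiased for all datasets: $\E[\hat{\bm\theta}\mid S^1,\dots,S^M]=\frac1M\sum_m\bm a(S^m)$.
\item Its error satisfies
\[
\E\|\hat{\bm\theta}-\bm\theta\|^2\le\frac CM\left(R^2+\Lambda(d+\Lambda)\,\kappa^\star\frac{\Delta^2}{\epsilon^2}\right).
\]
\end{enumerate}
Consequently $\mathcal E^\star\le C\,\Phi\big(\Lambda(1+\Lambda/d)\kappa^\star\big)$.
\end{theorem}

The main step is to show that the repair restores privacy while barely changing the output law.

\begin{lemma}\label{lem-repair}
If $\kappa^\star<d$, then $\bm y$ is $(\epsilon/2,0)$-DP. For every $S$, its law is within total variation distance $2e^{-A\Lambda/1024}$ of $\mathcal N(\bm a(S),\sigma^2\bm I)$.
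\end{lemma}

\begin{proof}
Let $S,S'$ be good for $\bm g$, and let $T$ be the set of positions where they differ. Then $S_T=S'_T$. If $|T|\le k$, the second condition in \eqref{good} gives $|X_{\bm g}(S)-X_{\bm g}(S')|\le\epsilon|T|/4$. If $|T|>k$, the first condition gives the same bound, because $2B=\epsilon k/4$. Hence $f_{\bm g}=X_{\bm g}$ on good datasets.

By construction, $|f_{\bm g}|\le B$ and $f_{\bm g}$ is $(\epsilon/4)$-Lipschitz on all of $\Z^D$. Replacing a record therefore changes both the unnormalized density and its integral by a factor of at most $e^{\epsilon/4}$. This proves privacy.

Now fix $S$ and let $\bm g\sim\gamma$. There are at most $D^k$ nonempty sets $T$ in \eqref{good}, and $\|\bm a(S)-\bm a(S_T)\|\le\Delta|T|$. The probability $\eta$ that $S$ is not good thus satisfies
\[
\eta\le2\exp\left(-\frac{A\Lambda k^3}{128\rho^2}\right)+2D^k\exp\left(-\frac{A\Lambda k}{128}\right).
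\]
Since $k^3\ge\rho^2$ and $k^2\ge\epsilon\rho^2$, we have $k^3/\rho^2\ge\max\{1,\epsilon k\}\ge(1+B)/2$. Also $k\ge(1+B)/2$ and $D\le e^\Lambda$. Therefore $\eta\le e^{-A\Lambda(1+B)/512}$.

Next, $\|\bm a(S)\|^2/\sigma^2\le\epsilon^2\rho^2/(A\Lambda k)\le B$, so $\E e^{2X_{\bm g}(S)}\le e^{2B}$. By the Cauchy--Schwarz inequality,
\[
\E\left|e^{f_{\bm g}(S)}-e^{X_{\bm g}(S)}\right|\le2e^B\sqrt\eta\le2e^{-A\Lambda/1024}.
\]
The total variation distance between the two normalized laws is at most the left-hand side divided by $\E e^{X_{\bm g}(S)}\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
We first bound the bias. Let $\bm y_0\sim\mathcal N(\bm a(S),\sigma^2\bm I)$ if $\kappa^\star<d$, and let $\bm y_0=\bm y$ otherwise. In both cases,
\[
\E\bm y_0=\bm a(S),\qquad \E\|\bm y_0\|^2\le b_1^2,\qquad \mathbb P(\|\bm y_0\|>b_1)\le e^{-A\Lambda/2}.
\]
The tail bound is Gaussian concentration in the first case. In the second, $\epsilon\|\bm z\|/(2\Delta)$ has the gamma law of shape $d$, whose tail at $t$ is at most $2^de^{-t/2}$. Lemma~\ref{lem-repair} and the Cauchy--Schwarz inequality give
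\[
\|\bm e(S)\|\le4b_1e^{-A\Lambda/1024}+b_1e^{-A\Lambda/4}.
\]
Because $\rho\le D$ and $k\le d$, we have $b_1\le9A\Lambda e^\Lambda\Delta$. Thus $\|\bm e(S)\|\le\Delta$ when $A$ is large enough, and $\zeta$ is well defined.

Given $\bm u$, the mean of $\zeta$ has absolute value at most $\tanh(\epsilon/4)$ for every dataset. Hence $(\bm u,\zeta)$ is $(\epsilon/2,0)$-DP. So is $\bm y$, by Lemma~\ref{lem-repair} when $\kappa^\star<d$ and by the triangle inequality otherwise. Composition and post-processing prove the first claim.

By \eqref{sphere}, $\E[\bm v\mid S]=\bm a(S)$. Each row of $\bm O^m$ is uniform on the sphere, so \eqref{sphere} also shows that $b(\bm O^m)^\top\bm c^m/(d\mu_d)$ has conditional mean $\bm v^m$. This proves the second claim.

These decoded vectors are independent across clients, have mean $\bm\theta$, and have squared norm $b^2/(d\mu_d^2)\le\pi b^2/2$. The third claim follows from $b^2\le C(R^2+\Lambda(d+\Lambda)\kappa^\star\Delta^2/\epsilon^2)$.
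\end{proof}

\subsection{Limits of Update-Only Compression}

Both converses show that a private transcript changes the law of each client's data only slightly. The next lemma turns such a statement into a bound on the risk. It and Lemma~\ref{lem-tilt} are proved in Appendix~\ref{app-tools}.

\begin{lemma}\label{lem-trees}
Let $x$ have law $P_{\bm0}$, let $\bm Y=\bm Y(x)\in\Rb^p$ with $p\le d$, and define $dP_{\bm t}\propto e^{\langle\bm t,\bm Y\rangle}dP_{\bm0}$ for $\bm t\in\Rb^p$. Let a dataset $S$ be drawn from a fixed kernel given $x$, in such a way that $\bm a(S)=R_0\psi(\bm Y)/\sqrt p$, padded with zeros. Here $\psi:\Rb\to[-1,1]$ acts on each coordinate. Fix a private protocol and suppose that:
\begin{enumerate}
\item[(a)] Under every $P_{\bm t}$, $\langle\bm u,\bm Y\rangle$ has variance proxy $1$ for every unit vector $\bm u$.
\item[(b)] For every $i$, the average of $\Cov_{P_{\bm t}}(\psi(Y_i),Y_i)$ over $\bm t\sim\mathcal N(\bm0,\bm I/4)$ is at least $1/10$.
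\item[(c)] For all $\bm t,m,\tau$, the law $dQ\propto\bar q\,dP_{\bm t}$, where $\bar q(x)=\E[q_m(\tau,S)\mid x]$, satisfies $\KL(Q\|P_{\bm t})\le J$.
\end{enumerate}
Then the risk of the protocol is at least $cR_0^2\min\{1,p/(MJ)\}$.
\end{lemma}

\begin{lemma}\label{lem-tilt}
Let $P$ be a law on a metric space under which every $1$-Lipschitz function has variance proxy $v$. Let $\varphi$ be bounded and measurable, with $|\varphi(x)-\varphi(x')|\le\beta(1+\dist(x,x'))$. Then $dQ\propto e^\varphi dP$ satisfies
\[
\KL(Q\|P)\le8\beta^2v+2\min\{\beta,\beta^2\}.
\]
\end{lemma}

Every protocol also incurs the sampling error. Let the rule be the average of the records, and let each client hold $D$ equal records from $\{\pm(R/2,0,\dots,0)\}$. This is an $(R,\Delta)$-rule because $\rho\le D$. The usual lower bound for estimating a Bernoulli mean gives
\begin{equation}
\mathcal E^{\rm upd}\ge\mathcal E^\star\ge cR^2/M.\label{sampling}
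\end{equation}

\begin{theorem}\label{thm-update}
Under Assumption~\ref{assump}, for all $d$ and $M$,
\[
c\,\Phi(\min\{d,\rho^2\})\le\mathcal E^{\rm upd}\le C\,\Phi(\min\{d,\rho^2\}).
\]
\end{theorem}

\begin{proof}
The $K$-norm mechanism is unbiased with variance $d(d+1)\Delta^2/\epsilon^2$. The randomizer in \eqref{corrected}, applied to the update with $R$ in place of $\Delta$, is unbiased with variance at most $CdR^2/\epsilon^2$. Averaging the better of the two, or returning $\bm0$, gives the upper bound.

For the lower bound, take $x=\bm Y$ and $P_{\bm t}=\mathcal N(\bm t,\bm I_d)$. Let $\psi$ be a nondecreasing step function with finitely many values, equal to $\mathrm{sign}(y)$ for $|y|\ge1$ and within $1/(2\rho)$ of $y$ on $[-1,1]$. The dataset consists of $D$ copies of $R\psi(\bm Y)/(2\sqrt d)$, and the rule is their average.

Condition (a) of Lemma~\ref{lem-trees} is immediate. By Gaussian integration by parts, the average in (b) is the integral of the $\mathcal N(0,5/4)$ density against $d\psi$. That density exceeds $1/5$ on $[-1,1]$, so (b) holds.

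Moving $\bm Y$ by at most $\sqrt d/\rho$ moves the update by at most $\Delta$. Subdividing a segment shows that $\varphi=\ln\bar q$ satisfies the hypothesis of Lemma~\ref{lem-tilt} with
\[
\dist(\bm Y,\bm Y')=\rho\|\bm Y-\bm Y'\|/\sqrt d,\qquad \beta=\epsilon,\qquad v=\rho^2/d.
\]
So (c) holds with $J=8\epsilon^2(1+\rho^2/d)$. Since $R^2/(1+\rho^2/d)\ge\Delta^2\min\{d,\rho^2\}/2$, Lemma~\ref{lem-trees} and \eqref{sampling} complete the proof.
\end{proof}

\subsection{Limits of Arbitrary Protocols}

The preceding argument fails for a protocol that reads the records, because datasets with nearby updates may be far apart in Hamming distance. We need a rule for which many moves of the update can be made by changing few records. The rule must also have sensitivity $\Delta$ on \emph{all} datasets, including those outside the hard distribution.

\begin{theorem}\label{thm-lower}
Let Assumption~\ref{assump} hold and put $L=1+\ln\rho$. For all $d$ and $M$ there are a finite set $\Z$ and an $(R,\Delta)$-rule on $\Z^D$ for which every $(\epsilon,0)$-DP protocol has risk at least $c\,\Phi(\kappa^\star/L)$. Hence
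\[
c\,\Phi(\kappa^\star/L)\le\mathcal E^\star\le C\,\Phi\big(\Lambda(1+\Lambda/d)\kappa^\star\big).
\]
\end{theorem}

The key lemma, proved in Appendix~\ref{app-code}, stores $N$ variables, called \emph{slots}, in far fewer records. Changing a slot changes $h$ records, where $h$ can be of order $\ln N$. The effect of the change is spread almost evenly over those records.

\begin{lemma}\label{lem-code}
Let $\Z_1,\dots,\Z_N$ be finite sets and put $\Z=\prod_i\Z_i$. Let $\bm a_0:\Z\to\Rb^d$ have norm at most $R_0$ and change by at most $\Delta_0$ when one slot changes. Let $h\ge\max\{16,8\ln(3N)\}$ and $s\ge1$ be integers with $D\ge2^{15}hs$. Then there are maps $\Enc:\Z\to\Z^D$ and $\bm a:\Z^D\to\Rb^d$ such that:
\begin{enumerate}
\item Changing one slot of $z$ changes at most $h$ records of $\Enc(z)$.
\item $\bm a(\Enc(z))=\bm a_0(z)$ for every $z$.
\item On all of $\Z^D$, $\bm a$ has norm at most $R_0$ and sensitivity at most $8\Delta_0/h+R_0/(hs)$.
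\end{enumerate}
\end{lemma}

We also need a moment estimate, proved in Appendix~\ref{app-tools}.

\begin{lemma}\label{lem-cube}
Let $x$ be a uniformly random sign vector, let $\bm U$ have orthonormal rows, and put $\bm Y=\bm Ux$ and $\psi(y)=\max\{-1,\min\{1,y/5\}\}$. Then conditions (a) and (b) of Lemma~\ref{lem-trees} hold.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
We fix a small absolute constant $c_1$, and then choose $c_0$ and $c_2$ small in terms of $c_1$. Put $r=\lfloor c_0\kappa^\star/L\rfloor$. By \eqref{sampling}, it suffices to find a rule for which every private protocol has risk at least
\begin{equation}
c\min\left\{R^2,\ \max\{r,1\}\frac{d\Delta^2}{M\epsilon^2}\right\}.\label{goal}
\end{equation}

Suppose first that $r=0$. Use Lemma~\ref{lem-cube} with $\bm U=\bm I_d$. Let the first $\lceil\rho\rceil$ records equal $R\psi(x)/(2\sqrt d)$, keep the others fixed, and let the rule average the first $\lceil\rho\rceil$ records. By \eqref{loglip}, $\ln\bar q$ takes values in an interval of length $2\epsilon\rho$. Jensen's inequality and \eqref{transport} give $\KL\le\E_Q\ln\bar q-\E_{P_{\bm t}}\ln\bar q\le\epsilon\rho\sqrt{2\KL}$. Lemma~\ref{lem-trees} with $J=2\epsilon^2\rho^2$ then gives \eqref{goal}. From now on, $r\ge1$.

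\emph{Step 1: Parameters.} Set
\[
n=\left\lfloor\frac{c_1\rho^2}{rL^2}\right\rfloor,\qquad h=\lceil16rL\rceil,\qquad s=\left\lceil\sqrt{n/r}\right\rceil,\qquad R_0=c_2R.
\]
By \eqref{kappa}, either $r\le2c_0\rho^{2/3}/L$ or $r\le2c_0\sqrt\epsilon\rho/L$. In both cases $2r^2\min\{r,1/\epsilon\}\le c_1\rho^2/L^2$ when $c_0$ is small. Thus
\begin{equation}
n\ge r\min\{r,1/\epsilon\}\ge r,\qquad \frac{c_1\rho^2}{2}\le L^2nr\le c_1\rho^2.\label{params}
\end{equation}
We also have $n\le\rho^2$ and $rL\le d$.

\emph{Step 2: A function that is stable under changes of $r$ groups.} Let the sign vector $x$ consist of $n$ groups of $\ell$ signs each. We choose $\ell$, a dimension $p\in[d/2,d]$, and a $p\times n\ell$ matrix $\bm U$ with orthonormal rows, so that
\begin{equation}
\|\bm U(x-x')\|\le C\sqrt{pr/n}\quad\text{whenever $x,x'$ differ in at most $r$ groups.}\label{rip}
\end{equation}
If $d\ge n$, take $\ell=\lfloor d/n\rfloor$, $p=n\ell$ and $\bm U=\bm I$.

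If $d<n$, take $\ell=1$ and $p=d$, and let $\bm U$ be the first $d$ rows of a uniformly random orthogonal matrix. For a fixed unit vector $\bm u$, concentration on the sphere \cite[Ch.~5]{Vershynin2018} gives $\mathbb P(\|\bm U\bm u\|>(1+t)\sqrt{d/n})\le2e^{-ct^2d}$. Take a $1/2$-net of the unit sphere of each $r$-dimensional coordinate subspace. These nets have at most $(5n)^r\le e^{2d}$ points in total. A union bound with a large constant $t$ yields a matrix whose $r$-column submatrices all have norm at most $C\sqrt{d/n}$. This implies \eqref{rip}.

\emph{Step 3: The rule.} Introduce one slot for each $r$-element set $G\subseteq[n]$. The slot holds a sign vector $z_G$ indexed by the coordinates in the groups of $G$. Define each coordinate of $x(z)$ as the product of the corresponding coordinates of all slots that contain its group. Put
\[
\bm a_0(z)=R_0\,\psi(\bm Ux(z))/\sqrt p,
\]
with $\psi$ as in Lemma~\ref{lem-cube}. One slot affects at most $r$ groups, so \eqref{rip} allows $\Delta_0=CR_0\sqrt{r/n}$.

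There are $N\le\rho^{2r}$ slots, so $h\ge\max\{16,8\ln(3N)\}$. By \eqref{params}, $hs\le34L\sqrt{nr}\le34\sqrt{c_1}\rho\le2^{-15}D$ when $c_1$ is small. Lemma~\ref{lem-code} therefore gives a rule $\bm a$ with sensitivity at most
\[
\frac{8\Delta_0}{h}+\frac{R_0}{hs}\le\frac{CR_0}{L\sqrt{nr}}\le\frac{Cc_2}{\sqrt{c_1}}\Delta\le\Delta.
\]

\emph{Step 4: The information bound.} Given $x$, draw $z$ uniformly from $\{z:x(z)=x\}$ and let $S=\Enc(z)$. This set is nonempty because every group lies in some slot. We have $\bm a(S)=R_0\psi(\bm Ux)/\sqrt p$, as Lemma~\ref{lem-trees} requires.

Suppose that $x$ and $x'$ differ only within an $r$-element set $G$ of groups. Flipping the differing signs in the slot $z_G$ is a bijection from the preimage of $x$ to that of $x'$. It changes at most $h$ records, so \eqref{loglip} gives $\bar q(x)\le e^{\epsilon h}\bar q(x')$.

Let $\dist(x,x')$ be the number of differing groups divided by $r$. By chaining the last inequality, $\varphi=\ln\bar q$ satisfies the hypothesis of Lemma~\ref{lem-tilt} with $\beta=\epsilon h$. The groups are independent under every $P_{\bm t}$, so we may take $v=n/(4r^2)$. Using \eqref{params},
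\begin{align*}
\KL(Q\|P_{\bm t})&\le\frac{2\epsilon^2h^2n}{r^2}+2\min\{\epsilon h,\epsilon^2h^2\}\\
&\le C\epsilon^2L^2\big(n+r\min\{r,1/\epsilon\}\big)\le\frac{C\epsilon^2\rho^2}{r}.
\end{align*}
Lemmas~\ref{lem-trees} and~\ref{lem-cube} now give \eqref{goal}.
\end{proof}

\subsection{Discussion on the Price $\kappa$}

Table~\ref{table} compares the prices. For constant $\epsilon$ and $d\ge\rho^2$, access to the training rule lowers the price from $\rho^2$ to $\rho$, up to logarithms. As $\epsilon$ decreases, $\kappa^\star$ falls to order $\rho^{2/3}$ and then stops falling.

\begin{table}[h]
\centering
\caption{Order of the price for arbitrary $(R,\Delta)$-rules under Assumption~\ref{assump}.}\label{table}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Method} & \textbf{Privacy} & \textbf{Price}\\ \hline
Gaussian mechanism \cite{Dwork2014} & $(\epsilon,\delta)$ & $\ln(1/\delta)$\\ \hline
PRoBit+ \cite{Lan2025} with $\Delta_1=\sqrt d\Delta$ & $(\epsilon,0)$ & at least $d$\\ \hline
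Best update-only protocol (Theorem~\ref{thm-update}) & $(\epsilon,0)$ & $\min\{d,\rho^2\}$\\ \hline
Best protocol, up to logarithms (Theorems~\ref{thm-upper} and~\ref{thm-lower}) & $(\epsilon,0)$ & $\min\{d,\rho^{2/3}+\sqrt\epsilon\rho\}$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
The term $\rho^{2/3}$ is a cost of nonlinear training. Consider an average of records $\bm x_j$ with $\|\bm x_j\|\le R$, such as one gradient step. Then $\Delta=2R/D$. Take $\epsilon=1/D$ and $d\ge D^2\ge4$. A client can send a uniform unit vector $\bm u$ and a sign $\zeta$ with mean $\frac{\epsilon}{4R}\sum_j\|\bm x_j\|\,\mathrm{sign}\langle\bm u,\bm x_j\rangle$. This mean lies in $[-1/4,1/4]$ and has sensitivity at most $\epsilon/2$, so the message is $(\epsilon,0)$-DP. By \eqref{sphere}, $4R\zeta\bm u/\mu_d$ is unbiased with variance $\mathcal O(d\Delta^2/\epsilon^2)$. At these parameters the price is therefore $\mathcal O(1)$ for averages, $D^{2/3}$ up to logarithms for the worst rule, and of order $D^2$ for update-only protocols.
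\end{remark}

\begin{remark}
The hard rules can be written as exact solutions of the regularized local problem in \cite{Lan2025}, with an artificial loss. First attach a position label to each record, and read position $j$ from the least record labeled $j$, or from the default if there is none. This makes the rule symmetric and at most doubles its sensitivity. Next assign to each record $\omega$ a tiny number $\nu(\omega)$ such that the average $\bar\nu$ determines the multiset of records. Choose a smooth $\bm F$ with $\bm F(\bar\nu)=\bm a(S)$. For the loss
\[
l(\bm w,u;\omega)=(u-\nu(\omega))^2+\tfrac\lambda2\|\bm w-\bm F(u)\|^2-\tfrac\lambda2(\|\bm w\|^2+u^2),
\]
the average loss plus $\frac\lambda2\|(\bm w,u)\|^2$ has the unique minimizer $(\bm a(S),\bar\nu)$. This loss is non-convex. We do not claim the converse for convex losses or under the regularity assumptions of \cite{Lan2025}.
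\end{remark}

\section{Conclusion}\label{conclusion}

For $\epsilon\le1$ and $1\le\rho\le D$, we determined up to logarithmic factors the minimax error of one round of pure-DP aggregation over all training rules with a given range and $l_2$-sensitivity. The price of pure DP is $\min\{d,\rho^{2/3}+\sqrt\epsilon\rho\}$. One bit per parameter attains it without interaction. Protocols that see only the update pay $\min\{d,\rho^2\}$.

The repair step searches over datasets, and we do not know what price an efficient client can attain for general rules. It is also open whether the exponent $2/3$ persists for short records or for convex losses. Byzantine clients and the optimal use of a privacy budget over many rounds are not treated here.

\begin{thebibliography}{99}
\bibitem{McMahan2017} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
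\bibitem{Lan2025} M. Lan, S. Xiao, and W. Zhang, ``One-bit model aggregation for differentially private and Byzantine-robust personalized federated learning,'' arXiv:2507.03973, 2025.
\bibitem{Bousquet2002} O. Bousquet and A. Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol. 2, 2002.
\bibitem{Hardt2016} M. Hardt, B. Recht, and Y. Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{Proc. ICML}, 2016.
\bibitem{Hardt2010} M. Hardt and K. Talwar, ``On the geometry of differential privacy,'' in \emph{Proc. STOC}, 2010.
\bibitem{Duchi2018} J. C. Duchi, M. I. Jordan, and M. J. Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{J. Amer. Statist. Assoc.}, vol. 113, 2018.
\bibitem{Asi2022} H. Asi, V. Feldman, and K. Talwar, ``Optimal algorithms for mean estimation under local differential privacy,'' in \emph{Proc. ICML}, 2022.
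\bibitem{Chen2020} W.-N. Chen, P. Kairouz, and A. \"Ozg\"ur, ``Breaking the communication-privacy-accuracy trilemma,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{Chaudhuri2022} K. Chaudhuri, C. Guo, and M. Rabbat, ``Privacy-aware compression for federated data analysis,'' in \emph{Proc. UAI}, 2022.
\bibitem{Vargaftik2021} S. Vargaftik \emph{et al.}, ``DRIVE: One-bit distributed mean estimation,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{Lowy2023} A. Lowy and M. Razaviyayn, ``Private federated learning without a trusted server: Optimal algorithms for convex losses,'' in \emph{Proc. ICLR}, 2023.
\bibitem{Auddy2026} A. Auddy, X. Peng, and S. Paul, ``Statistical limits and efficient algorithms for differentially private federated learning,'' arXiv:2605.18656, 2026.
\bibitem{Cai2025} T. T. Cai, A. Chakraborty, and L. Vuursteen, ``The cost of adaptation under differential privacy: Optimal adaptive federated density estimation,'' arXiv:2512.14337, 2025.
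\bibitem{Bun2018} M. Bun, J. Nelson, and U. Stemmer, ``Heavy hitters and the structure of local privacy,'' in \emph{Proc. PODS}, 2018.
\bibitem{De2012} A. De, ``Lower bounds in differential privacy,'' in \emph{Proc. TCC}, 2012.
\bibitem{Gill1995} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\bibitem{Barnes2020} L. P. Barnes, W.-N. Chen, and A. \"Ozg\"ur, ``Fisher information under local differential privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 1, 2020.
\bibitem{Sipser1996} M. Sipser and D. A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{Topkis1978} D. M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol. 26, 1978.
\bibitem{Kasiviswanathan2013} S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith, ``Analyzing graphs with node differential privacy,'' in \emph{Proc. TCC}, 2013.
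\bibitem{Raskhodnikova2016} S. Raskhodnikova and A. Smith, ``Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism,'' in \emph{Proc. FOCS}, 2016.
\bibitem{Borgs2018} C. Borgs, J. Chayes, A. Smith, and I. Zadik, ``Private algorithms can always be extended,'' arXiv:1810.12518, 2018.
\bibitem{Cummings2020} R. Cummings and D. Durfee, ``Individual sensitivity preprocessing for data privacy,'' in \emph{Proc. SODA}, 2020.
\bibitem{Ghazi2023} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang, ``User-level differential privacy with few examples per user,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{Lin2025} Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, ``Purifying approximate differential privacy with randomized post-processing,'' arXiv:2503.21071, 2025.
\bibitem{Dwork2014} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol. 9, 2014.
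\bibitem{Boucheron2013} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Vershynin2018} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\end{thebibliography}

\appendices

\section{Proofs of Lemmas~\ref{lem-trees}, \ref{lem-tilt} and~\ref{lem-cube}}\label{app-tools}

\begin{proof}[Proof of Lemma~\ref{lem-trees}]
Draw $\bm t\sim\mathcal N(\bm0,\bm I/4)$. Given $\bm t$, draw $x^1,\dots,x^M$ independently from $P_{\bm t}$, and draw each $S^m$ from $x^m$. We keep only the first $p$ coordinates of $\hat{\bm\theta}$ and of the mean update $\bm\theta(\bm t)$.

By \eqref{product}, the $x^m$ are independent given $(\bm t,\tau)$, and the conditional law of $x^m$ is the law $Q$ in (c). Put
\[
\bm s_m=\E[\bm Y^m\mid\bm t,\tau]-\E[\bm Y^m\mid\bm t].
\]
Conditions (a) and (c), with \eqref{transport}, give $\|\bm s_m\|^2\le2J$. Also $\E[\bm s_m\mid\bm t]=\bm0$. For $m\ne m'$, conditional independence gives
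\[
\E[\langle\bm s_m,\bm s_{m'}\rangle\mid\bm t]=\mathrm{tr}\,\Cov(\bm Y^m,\bm Y^{m'}\mid\bm t)=0.
\]
The joint density of $(\bm t,\tau)$ has logarithmic gradient $\bm s=-4\bm t+\sum_m\bm s_m$ with respect to $\bm t$. Hence $\E\|\bm s\|^2\le4p+2MJ$.

For fixed $\tau$, this joint density is a Gaussian density times a bounded function with bounded gradient. The function $\bm\theta(\bm t)$ is also bounded with bounded gradient. Integration by parts in $\bm t$ and condition (b) therefore yield
\[
\E\langle\hat{\bm\theta}-\bm\theta(\bm t),\bm s\rangle=\E\,\mathrm{div}\,\bm\theta(\bm t)=\frac{R_0}{\sqrt p}\sum_{i=1}^p\E\,\Cov_{P_{\bm t}}(\psi(Y_i),Y_i)\ge\frac{R_0\sqrt p}{10}.
\]
By the Cauchy--Schwarz inequality, the mean squared error averaged over $\bm t$ is at least $R_0^2p/(100(4p+2MJ))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-tilt}]
The function $\varphi_1(x)=\inf_{x'}\{\varphi(x')+\beta\,\dist(x,x')\}$ is $\beta$-Lipschitz, and $0\le\varphi-\varphi_1\le\beta$. Put $K=\KL(Q\|P)$. Jensen's inequality gives $K\le\E_Q\varphi-\E_P\varphi$. Applying \eqref{transport} to $\varphi_1$ and Pinsker's inequality to $\varphi-\varphi_1$, we obtain
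\[
K\le\beta\sqrt{2vK}+\beta\min\{1,\sqrt{K/2}\}.
\]
One of the two terms on the right is at least $K/2$. If it is the first, then $K\le8\beta^2v$. If it is the second, then $K\le2\min\{\beta,\beta^2\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-cube}]
Under $P_{\bm t}$ the signs $x_j$ are independent with means $\tanh\eta_j$, where $\bm\eta=\bm U^\top\bm t$. Since $\bm U^\top$ preserves norms, (a) holds.

Fix $i$. We have
\[
1-\sum_jU_{ij}^2\eta_j^2\le\Var_{P_{\bm t}}(Y_i)\le1.
\]
The columns of $\bm U$ have norm at most $1$, so $\E\eta_j^2\le1/4$. Thus the average of $\Var_{P_{\bm t}}(Y_i)$ is at least $3/4$.

The conditional mean $\sum_jU_{ij}\tanh\eta_j$ is an odd $1$-Lipschitz function of $\bm t$. It has mean zero and variance proxy $1/4$. Together with (a), this shows that $Y_i$ has unconditional mean zero and proxy $5/4$. Integrating the resulting tail bound gives $\E Y_i^4\le16(5/4)^2=25$.

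Finally, $|y-5\psi(y)|\le y^2/20$. The Cauchy--Schwarz inequality gives
\[
5\,\E\,\Cov_{P_{\bm t}}(\psi(Y_i),Y_i)\ge\frac34-\frac{\sqrt{\E Y_i^4}}{20}\ge\frac12,
\]
which is (b).
\end{proof}

\section{Proof of Lemma~\ref{lem-code}}\label{app-code}

Each slot is copied into $h$ records, called its holders. Decoding a slot by a plurality vote is too sensitive, since one record can decide many votes. We therefore reset a slot to a default value before its vote can change, and we choose the slots to reset in a stable way.

\begin{proof}
\emph{Step 1: The holders.} Put $s_0=512s$. We find sets $\Gamma(i)\subseteq[D]$ of size $h$ such that, with $\Gamma(I)=\bigcup_{i\in I}\Gamma(i)$,
\begin{equation}
|\Gamma(I)|\ge\tfrac78h|I|\qquad\text{for all }I\subseteq[N]\text{ with }|I|\le s_0.\label{expand}
\end{equation}
Take $h$ disjoint blocks of $64s_0=2^{15}s$ positions. Let each slot choose one position from each block, uniformly and independently.

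Fix $I$ with $|I|=t\le s_0$ and reveal its $ht$ choices one at a time. Each repeats an earlier choice with conditional probability at most $1/64$. By the Chernoff bound, there are at least $ht/8$ repeats with probability at most $(e/8)^{ht/8}\le e^{-ht/8}$. Since $\sum_{t\ge1}N^te^{-ht/8}\le\sum_{t\ge1}3^{-t}<1$, some choice satisfies \eqref{expand}.

Fix a default value in each $\Z_i$. Record $j$ of $\Enc(z)$ lists $z_i$ for each slot with $j\in\Gamma(i)$, and lists the default for every other slot. This gives the first claim.

\emph{Step 2: A stable set of slots to reset.} For $E\subseteq[D]$ with $|E|\le32hs$, and for $\alpha\in[5/8,3/4]$, consider the minimizers of
\[
\Psi_E(I)=|E\cup\Gamma(I)|-\alpha h|I|\qquad\text{over }|I|\le s_0.
\]
They have three properties.

(i) \emph{Every minimizer satisfies $|I|\le8|E|/h\le s_0/2$ and $|E\cup\Gamma(I)|\le7|E|$.} Indeed, \eqref{expand} gives $h|I|/8\le\Psi_E(I)\le\Psi_E(\emptyset)=|E|$. It follows that $|E\cup\Gamma(I)|\le|E|+\alpha h|I|\le7|E|$.

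(ii) \emph{Every minimizer contains each slot $i$ with $|\Gamma(i)\setminus E|\le h/2+1$.} Otherwise adding $i$ is feasible by (i), and it lowers $\Psi_E$ because $h/2+1<5h/8$.

(iii) \emph{There is a largest minimizer $I_\alpha(E)$. If $E\subseteq E'$ and $|E'|\le32hs$, then $I_\alpha(E)\subseteq I_\alpha(E')$ and}
\begin{equation}
\int_{5/8}^{3/4}|I_\alpha(E')\setminus I_\alpha(E)|\,d\alpha\le\frac{|E'\setminus E|}{h}.\label{stable}
\end{equation}
To see this, let $I$ and $I'$ minimize $\Psi_E$ and $\Psi_{E'}$. The sets $E\cup\Gamma(I)$ and $E'\cup\Gamma(I')$ have union $E'\cup\Gamma(I\cup I')$, and their intersection contains $E\cup\Gamma(I\cap I')$. Hence
\[
\Psi_E(I\cap I')+\Psi_{E'}(I\cup I')\le\Psi_E(I)+\Psi_{E'}(I').
\]
By (i), $I\cup I'$ is feasible, so it minimizes $\Psi_{E'}$. The case $E=E'$ shows that a largest minimizer exists, and the general case gives the inclusion.

For \eqref{stable}, let $V_E(\alpha)=\min\Psi_E$. This function is continuous and piecewise linear, with derivative $-h|I_\alpha(E)|$ except at finitely many points. The difference $W=V_{E'}-V_E$ takes values in $[0,|E'\setminus E|]$. The integral in \eqref{stable} equals $(W(5/8)-W(3/4))/h$, which proves the bound.

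\emph{Step 3: The rule.} For a dataset $S$, let $\pi_i(S)$ be the value of slot $i$ listed most often by its holders, with ties broken by a fixed order. Let $E(S)$ be the set of positions $j$ whose record disagrees with $\pi_i(S)$ on some slot $i$ that $j$ holds. Put $g(S)=\min_zd_H(S,\Enc(z))$. We claim that
\begin{equation}
g(S)\le hs\quad\Longrightarrow\quad|E(S)|\le4hs.\label{dissent}
\end{equation}
Let $\Enc(z)$ be nearest to $S$, let $T$ be the set of positions where they differ, and put $I_1=\{i:\pi_i(S)\ne z_i\}$. Each slot in $I_1$ has at most $h/2$ holders outside $T$. For $I\subseteq I_1$ with $|I|\le s_0$, \eqref{expand} gives $\frac78h|I|\le hs+\frac12h|I|$, so $|I|<3s$. As $3s\le s_0$, this forces $|I_1|<3s$. Now \eqref{dissent} follows from $E(S)\subseteq T\cup\Gamma(I_1)$.

When $g(S)\le hs$, let $z^\alpha(S)$ have the default value in the slots of $I_\alpha(E(S))$, and the value $\pi_i(S)$ in every other slot $i$. Define
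\[
\bar{\bm a}(S)=8\int_{5/8}^{3/4}\bm a_0(z^\alpha(S))\,d\alpha,\qquad
\bm a(S)=\left(1-\frac{g(S)}{hs}\right)\bar{\bm a}(S).
\]
When $g(S)>hs$, put $\bm a(S)=\bm0$. Clearly $\|\bm a(S)\|\le R_0$.

If $S=\Enc(z)$, then $g(S)=0$, $\pi_i(S)=z_i$ and $E(S)=\emptyset$. By (i), $I_\alpha(\emptyset)=\emptyset$. Thus $\bm a(S)=\bm a_0(z)$, which is the second claim.

\emph{Step 4: Sensitivity.} Let $S$ and $S'$ differ only at position $j$. If $g\ge hs$ at both, then $\bm a$ vanishes at both. Otherwise $g\le hs$ at both, because $g$ is integer valued and $1$-Lipschitz.

Put $I_0=\{i:\pi_i(S)\ne\pi_i(S')\}$. For $i\in I_0$, changing one vote changes the winner. So the winner has at most $h/2+1$ votes in $S$, and likewise in $S'$. By (ii), $I_0$ is contained in every minimizer of $\Psi_{E(S)}$ and of $\Psi_{E(S')}$. Define
\[
F=E(S)\cup\Gamma(I_0),\qquad F'=E(S')\cup\Gamma(I_0).
\]
By (i) and \eqref{dissent}, both sets have at most $28hs$ elements, so Step 2 applies to them.

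By (ii), every minimizer of $\Psi_F$ also contains $I_0$. The functions $\Psi_F$ and $\Psi_{E(S)}$ agree on sets that contain $I_0$. Therefore $I_\alpha(E(S))=I_\alpha(F)$, and in the same way $I_\alpha(E(S'))=I_\alpha(F')$.

A position outside $\Gamma(I_0)\cup\{j\}$ has the same record in $S$ and $S'$, and the slots it holds have the same winners. Hence $F$ and $F'$ can differ only in the element $j$. In particular one contains the other, and \eqref{stable} applies with right-hand side at most $1/h$.

The slots of $I_0$ are reset in both $z^\alpha(S)$ and $z^\alpha(S')$. These two vectors can therefore differ only on the symmetric difference of $I_\alpha(F)$ and $I_\alpha(F')$. By \eqref{stable},
\[
\|\bar{\bm a}(S)-\bar{\bm a}(S')\|\le8\Delta_0/h.
\]
The factor $1-g/(hs)$ lies in $[0,1]$ and changes by at most $1/(hs)$. Thus $\|\bm a(S)-\bm a(S')\|\le8\Delta_0/h+R_0/(hs)$, which is the third claim.
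\end{proof}

\end{document}
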